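# On the instability of the closedness of the algebraic difference of closed convex sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adly, Ernst and Théra considered two line-free closed convex sets in a reflexive Banach space which do not drift apart at infinity and whose difference is closed and proper. They proved that arbitrarily small uniform perturbations of the two sets destroy the closedness. We examine how far this theorem can be improved.

In any Banach space, a non-dense difference is stably closed if and only if, modulo the common lines of the two sets, the space is reflexive and the sets drift apart. When the second condition fails, non-closedness is generic. When only the first fails it need not be: every separable nonreflexive space contains a line-free pair near which closedness is generic, although never stable.

Finally, for a line-free set $C_1$ in a reflexive space, perturbing $C_1$ alone always suffices if and only if its barrier cone spans the dual. For every other such $C_1$ we construct a symmetric convex body which is a counterexample.

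## 1. Introduction and notations

The study of the closedness of the difference $C_1-C_2$ of two unbounded closed convex sets goes back to Dieudonné [3]. Adly, Ernst and Théra [1] found the optimal form of his criterion for line-free sets in reflexive spaces. Their answer involves well-positioned sets, a class later enlarged by Marinacci and Montrucchio [9].

They also asked when closedness survives small perturbations in the Hausdorff distance. The relevant condition is that the sets drift apart:
$$\lim_{r\to\infty}\mathrm d(C_1\setminus r\mathbb B_X,\;C_2\setminus r\mathbb B_X)=\infty. \tag{1.1}$$

**Instability theorem** ([1, Theorem 3.1]). *Let $C_1,C_2$ be line-free closed convex subsets of a reflexive space $X$, with $C_1-C_2$ closed and different from $X$. If (1.1) fails, then there are closed convex sets $D_1,D_2$, arbitrarily close to $C_1,C_2$, such that $D_1-D_2$ is not closed.*

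To our knowledge this is the strongest result available for such perturbations. Borwein and Moors [2] and Dinh and Pham [4] studied a related finite-dimensional problem, in which the set is fixed and a linear map is perturbed. It is also classical that every nonreflexive space contains *some* pair of bounded closed convex sets with non-closed difference.

One may try to improve the instability theorem in three ways.

The first is to remove its hypotheses. Let $L$ be the intersection of the lineality spaces of $C_1$ and $C_2$, and consider the condition
$$\{x:\ \mathrm d(x,C_1)\le r,\ \mathrm d(x,C_2)\le r\}\ \text{ has bounded image in } X/L \text{ for every } r>0. \tag{1.2}$$
When $L=\{0\}$, this is a restatement of (1.1). Theorem 2.2 gives the following answer: *in any Banach space, a difference $C_1-C_2$ which is not dense remains closed under all small perturbations if and only if*

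a) *$X/L$ is reflexive, and*

b) *condition (1.2) holds.*

In particular, in a nonreflexive space *every* line-free pair with non-dense difference is unstable. Dense differences are dealt with in Remark 2.1.

The second is to ask for many bad perturbations. If b) fails, a generic perturbation is bad (Theorem 2.1). This does not extend to the failure of a): Theorem 2.3 gives a counterexample in every separable nonreflexive space.

The third is to perturb only one of the sets. In the setting of the instability theorem, Theorem 3.1 shows that *perturbing $C_1$ alone suffices for every $C_2$ if and only if the barrier cone of $C_1$ spans $X^*$.* For instance, the ellipsoids
$$C_1=\Big\{x\in\ell_2:\sum x_n^2/n^4\le1\Big\},\qquad C_2=\Big\{x\in\ell_2:\sum x_n^2/n^2\le1\Big\} \tag{1.3}$$
violate (1.1), yet $D_1-C_2$ is closed for every closed convex set $D_1$ at finite distance from $C_1$.

We do not classify the individual pairs which are stable under perturbation of one set. Nor do we classify those satisfying b) but not a) for which closedness is generic.

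The technical lemmas are proved in Section 4, and Section 5 contains an application to strict separation. The instability theorem is not used in the proofs. We do borrow from [1] the device of enlarging a set by points which approach a hyperplane without reaching it.

Throughout, $X$ is a real Banach space with unit ball $\mathbb B_X$. The norms of $X$ and $X^*$ are written $|\cdot|$, convex sets are nonempty, and the distance to the empty set is $+\infty$. Further:

i) $\sigma_C$ is the support function of $C$, and $\mathcal B(C)=\{f:\sigma_C(f)<\infty\}$ is its barrier cone;

ii) $l(C)$ is the lineality space of the closed convex set $C$, which is the annihilator of $\mathcal B(C)$ in $X$, and $L=l(C_1)\cap l(C_2)$;

iii) $h$ is the Hausdorff distance, and $\mathcal H(C)$ is the complete metric space of the closed convex sets $D$ with $h(C,D)<\infty$, all of which have the barrier cone, recession cone and lineality space of $C$;

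iv) $\mathcal H=\mathcal H(C_1)\times\mathcal H(C_2)$, with the sum metric (condition (1.2) holds for all pairs in $\mathcal H$ or for none, and so does the density of the difference);

v) for $a\in C_1$ and $b\in C_2$,
$$U(a,b)=\{u:\ \mathrm d(a+u,C_1)\le1,\ \mathrm d(b+u,C_2)\le1\};$$

vi) for $f\in X^*$ of norm one, $e_f$ is a fixed vector with $\langle f,e_f\rangle=1$ and $|e_f|\le2$.

## 2. Generic and stable closedness in Banach spaces

**Theorem 2.1.** *Let $C_1,C_2$ be closed convex subsets of a Banach space $X$ such that $C_1-C_2$ is not dense and (1.2) fails. Then the pairs with closed difference form a meagre subset of $\mathcal H$.*

*If $X$ is separable, then for a residual set of pairs $(D_1,D_2)\in\mathcal H$, the set $D_1-D_2$ contains only a meagre part of the boundary of its closure.*

*Proof of Theorem 2.1:* For $D=(D_1,D_2)\in\mathcal H$, $z\in X$ and $k\ge1$, put
$$s(D,z)=\sup_{|f|=1}\big(\langle f,z\rangle-\sigma_{D_1-D_2}(f)\big),\qquad \psi_k(D,z)=\inf_{|x|\le k}\big(\mathrm d(x,D_1)+\mathrm d(x-z,D_2)\big).$$
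These functions are finite, and they are 1-Lipschitz in each of $D_1$, $D_2$ and $z$. The function $s(D,\cdot)$ is positive outside $\overline{D_1-D_2}$, zero on its boundary, and negative on its interior.

Hence $Z=\{(D,z):s(D,z)=0\}$ is a complete metric space, and the projection $p:Z\to\mathcal H$ is onto. The sets $G_k=\{(D,z)\in Z:\psi_k(D,z)>0\}$ are open in $Z$. If $(D,z)$ lies in $G=\bigcap_kG_k$, then $z$ belongs to the closure of $D_1-D_2$ but not to $D_1-D_2$.

*Step 1: each $G_k$ is dense in $Z$.*

Fix $(D,z)\in Z$ and $0<\delta\le1$. Choose $f$ of norm one, $a\in D_1$ and $b\in D_2$ such that
$$\sigma_{D_1-D_2}(f)<\langle f,z\rangle+\delta/2,\qquad |a-b-z|<\delta/2 .$$
Take $M$ with $\delta M>k+|a|+8\delta$. Lemma 4.1, applied to the pair $D$, provides $u\in U(a,b)$ and $\varphi=g_1+g_2$, with $g_i\in\mathcal B(D_i)$, such that
$$\langle\varphi,u\rangle<-M|\varphi| .$$

Apply Lemma 4.3 to $D$ and the constant sequence $u_n=u$. We obtain a pair $D'$ with $h(D_i,D_i')\le9\delta$ such that $(D',z')\in Z$, where $z'=a-b+8\delta e_f$. Note that $|z'-z|\le17\delta$.

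Suppose that $\psi_k(D',z')=0$. Then there are $x_j\in D_1'$ and $y_j\in D_2'$ with $x_j-y_j\to z'$ and $\limsup|x_j|\le k$. Adding the inequalities (4.2) for $g_1$ and $g_2$ gives
$$\limsup_j\langle\varphi,x_j\rangle\le\langle\varphi,a+4\delta e_f+\delta u\rangle<(|a|+8\delta-\delta M)|\varphi|\le-k|\varphi| .$$
This is impossible, so $(D',z')\in G_k$.

*Step 2: the map $p$ is open.*

Let $(D,z)\in Z$ and $\gamma>0$. The open ball of radius $\gamma$ about $z$ contains a point $z_+$ with $s(D,z_+)>0$. If $D'$ is close enough to $D$, then $s(D',z_+)>0$, and the same ball contains a point $z_-$ of $D_1'-D_2'$. Thus $s(D',\cdot)$ vanishes somewhere on the segment $[z_-,z_+]$.

*Step 3: for every nonempty open set $W\subseteq Z$, the set $p(W\cap G)$ is residual in $p(W)$.*

We use the Banach–Mazur game in $p(W)$, in which two players alternately choose decreasing nonempty open sets. A set is residual if the second player can force the intersection of the play to lie in it [7, Theorem 8.33].

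Put $W_0=W$. Suppose the first player has chosen $O_k\subseteq p(W_{k-1})$. By Step 1, there is a nonempty open set $W_k$ of diameter at most $1/k$ whose closure lies in $W_{k-1}\cap G_k\cap p^{-1}(O_k)$. The second player answers $p(W_k)$, which is open by Step 2.

By completeness, the sets $W_k$ have a common point $(D,z)\in W\cap G$. The intersection of the play is then $\{D\}$, as required.

The choice $W=Z$ proves the first assertion. If $X$ is separable, apply Step 3 to the sets $\{(D,z)\in Z:z\in N\}$, where $N$ runs through a countable base of $X$. For all $D$ outside a meagre set, the $G_\delta$ set $\{z:(D,z)\in G\}$ is then dense in the boundary of $\overline{D_1-D_2}$. $\square$

The word "meagre" cannot be replaced by "nowhere dense". If $C_1=C_2$ is a half-line in the plane, then pairs of polyhedra are dense in $\mathcal H$, and their differences are closed.

**Theorem 2.2.** *Let $C_1,C_2$ be closed convex subsets of a Banach space $X$ such that $C_1-C_2$ is not dense. The following statements are equivalent:*

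i) *$D_1-D_2$ is closed for all $(D_1,D_2)$ in a neighbourhood of $(C_1,C_2)$ in $\mathcal H$;*

ii) *$X/L$ is reflexive and (1.2) holds;*

iii) *$D_1-D_2$ is closed for all $(D_1,D_2)\in\mathcal H$.*

*Proof of Theorem 2.2:* i) $\Longrightarrow$ ii)

Condition (1.2) follows from Theorem 2.1 and Baire's theorem.

Take $0<\delta\le1$ such that $D_1-D_2$ is closed whenever $h(C_i,D_i)\le9\delta$ for $i=1,2$. Choose $f$ of norm one, $a\in C_1$ and $b\in C_2$ with $\sigma_{C_1-C_2}(f)<\langle f,a-b\rangle+\delta$, and put $U=U(a,b)$.

Since $U+L=U$, the image of $U$ in $X/L$ is closed. It is also convex, has nonempty interior, and is bounded by Lemma 4.1. By James's theorem [5], a bounded closed convex set on which every continuous linear functional attains its infimum is weakly compact. It therefore suffices to show that each $\varphi\in L^\perp$ attains its infimum on $U$.

By Lemma 4.1, $\varphi=g_1+g_2$ with $g_i\in\mathcal B(C_i)$. Let $(u_n)\subseteq U$ be a minimizing sequence for $\varphi$. The functionals $f,g_1,g_2$ vanish on $L$, so they are bounded on $U$. Passing to a subsequence, we may assume that all three converge along $(u_n)$.

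Let $D_1,D_2$ and $z$ be given by Lemma 4.3. Since $D_1-D_2$ is closed, $z=x-y$ with $x\in D_1$ and $y\in D_2$. By (4.2), the vector $v=(x-a-4\delta e_f)/\delta$ satisfies
$$\langle g,v\rangle\le\limsup_n\langle g,u_n\rangle\qquad\forall g\in\mathcal B(C_1)\cup\mathcal B(C_2). \tag{2.1}$$
The set $U$ is the intersection of two closed convex sets with barrier cones $\mathcal B(C_1)$ and $\mathcal B(C_2)$, and both contain $(u_n)$. Hence (2.1) and the Hahn–Banach theorem give $v\in U$. Adding (2.1) for $g_1$ and $g_2$ gives $\langle\varphi,v\rangle\le\inf_U\varphi$.

ii) $\Longrightarrow$ iii)

Let $x_n-y_n\to z$ with $x_n\in D_1$ and $y_n\in D_2$. By (1.2), $(y_n)$ is bounded modulo $L$. So a subsequence converges weakly in $X/L$ to the class of some $y\in X$. As $D_i+L=D_i$, the images of the $D_i$ in $X/L$ are closed and convex. It follows that $y\in D_2$ and $z+y\in D_1$.

The implication iii) $\Longrightarrow$ i) is trivial. $\square$

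**Remark 2.1.** A dense difference is closed only when it equals $X$. This case is always stable under small perturbations, by the usual open mapping argument, which we recall.

Translate a common point of the two sets to $0$. The set $(C_1\cap\mathbb B_X)-(C_2\cap\mathbb B_X)$ is then absorbing, so its closure contains a ball $\gamma\mathbb B_X$. Suppose that $h(C_i,D_i)<\varepsilon<\min(1,\gamma/2)$. Comparing support functions, we see that the closure of $(D_1\cap2\mathbb B_X)-(D_2\cap2\mathbb B_X)$ contains $(\gamma-2\varepsilon)\mathbb B_X$.

This last difference is stable under countable convex combinations, so it has the same interior as its closure [6]. Thus $D_1-D_2$ is a dense convex set with nonempty interior, and so equals $X$.

We now show that the two causes of instability in Theorem 2.2 behave differently. The category argument is in the spirit of Klee's results on generic rotundity [8].

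**Theorem 2.3.** *Let $X$ be a separable nonreflexive Banach space and $C_2=\mathbb B_X$. There are a line-free closed convex set $C_1$ and a residual subset $\mathcal R$ of $\mathcal H(C_2)$ such that $D_1-D_2$ is closed and proper for all $D_1\in\mathcal H(C_1)$ and $D_2\in\mathcal R$. Consequently, the pairs with closed difference form a residual subset of $\mathcal H$ with empty interior.*

*Proof of Theorem 2.3:*

• *Construction of $C_1$ and $\mathcal R$.*

Let $(f_n)$ be a sequence of norm-one functionals separating the points of $X$, and set
$$C_1=\{x:\ |\langle f_n,x\rangle|\le n\ \ \forall n\}.$$
This set is line-free. Its polar is the closed absolutely convex hull of the null sequence $(f_n/n)$, which is norm compact. Hence the sets
$$\Sigma_k=\{f:|f|=1,\ \sigma_{C_1}(f)\le k\}$$
are compact and increase to the set of all norm-one elements of $\mathcal B(C_1)$.

For $D\in\mathcal H(C_2)$, write $S(D,f,\eta)=\{x\in D:\langle f,x\rangle\le\inf_Df+\eta\}$. Let $\mathcal O_k$ consist of those $D$ for which
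$$\sup_{f\in\Sigma_k}\operatorname{diam}S(D,f,\eta)<1/k\quad\text{for some }\eta>0 .$$
Let $\mathcal O_0$ consist of those $D$ with nonempty interior, and put $\mathcal R=\bigcap_{k\ge0}\mathcal O_k$.

• *The sets $\mathcal O_k$ are open and dense.*

For $\mathcal O_0$, openness follows by comparing support functions, and density by adding a small ball.

Let $k\ge1$. If $h(D,D')<\gamma\le\eta/4$, then $S(D',f,\eta/2)\subseteq S(D,f,\eta)+\gamma\mathbb B_X$. So $\mathcal O_k$ is open.

To prove density, fix $D$ and $\delta>0$. By compactness, there are a finite set $P\subseteq D$ and a finite-dimensional subspace $F\supseteq P$ such that
$$\min_Pf<\inf_Df+\delta\quad\text{and}\quad\big|f|_F\big|\ge1/2\qquad\forall f\in\Sigma_k .$$
Choose a compact strictly convex body $E$ of $F$ with
$$\operatorname{co}P+4\delta\mathbb B_F\subseteq E\subseteq\operatorname{co}P+5\delta\mathbb B_F .$$
The set $D'=\operatorname{co}(D\cup E)$ is closed, since $E$ is compact and $D$ is closed and bounded. Moreover $h(D,D')\le5\delta$, and $\min_Ef<\inf_Df-\delta$ for all $f\in\Sigma_k$.

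Let $\eta\le\delta/2$, and suppose that $(1-t)x+ty\in S(D',f,\eta)$ with $x\in E$, $y\in D$ and $t\in[0,1]$. Then $t\le\eta/\delta$ and $x\in S(E,f,2\eta)$. Therefore
$$\operatorname{diam}S(D',f,\eta)\le\operatorname{diam}S(E,f,2\eta)+(2\eta/\delta)\operatorname{diam}D' .$$
By compactness and strict convexity, the right-hand side tends to $0$ with $\eta$, uniformly on $\Sigma_k$. Thus $D'\in\mathcal O_k$.

• *Closedness of the difference.*

Let $D_2\in\mathcal R$ and let $f\in\mathcal B(C_1)$ be nonzero. Every minimizing sequence for $f$ on $D_2$ is Cauchy, and so converges in $D_2$. Lemma 4.4 shows that $D_1-D_2$ is closed for every $D_1\in\mathcal H(C_1)$. It is proper because $f_1$ is bounded on it.

Finally, $L=\{0\}$ and $X$ is not reflexive. By Theorem 2.2, the set of pairs with closed difference has no interior point. $\square$

## 3. Perturbations of a single set

**Theorem 3.1.** *Let $C_1$ be a line-free closed convex subset of a reflexive Banach space $X$. The following statements are equivalent:*

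i) *$\mathcal B(C_1)-\mathcal B(C_1)=X^*$;*

ii) *whenever $C_2$ is a closed convex set such that $C_1-C_2$ is closed and proper and (1.1) fails, there are closed convex sets $D_1$, arbitrarily close to $C_1$, for which $D_1-C_2$ is not closed.*

*More precisely, if* i) *fails, there is a symmetric line-free closed convex set $C_2$ with nonempty interior such that (1.1) fails and $D_1-C_2$ is closed and proper for every $D_1\in\mathcal H(C_1)$.*

Well-positioned sets satisfy i), since their barrier cones have interior points. So does the positive cone of $\ell_2$, which is not well-positioned. No unbounded symmetric set satisfies i).

*Proof of Theorem 3.1:* i) $\Longrightarrow$ ii)

By the Bishop–Phelps theorem, $C_1-C_2$ has a support point. Translating the two sets separately, we may assume that $0\in C_1\cap C_2$, and that some $f$ of norm one is nonpositive on $C_1$ and nonnegative on $C_2$.

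As (1.1) fails, $C_2$ contains an unbounded sequence $(u_n)$ with $\mathrm d(u_n,C_1)\le R$ for some $R$. By i) and the uniform boundedness principle, some $g\in\mathcal B(C_1)$ is unbounded on this sequence. Since $g$ is bounded above on it, we may assume that $\langle g,u_n\rangle\le-n$.

Put $v_n=|\langle g,u_n\rangle|^{-1/2}u_n\in C_2$. Then
$$\mathrm d(v_n,C_1)\to0,\qquad\langle f,v_n\rangle\to0,\qquad\langle g,v_n\rangle\to-\infty .$$
Given $\delta>0$, set $p_n=v_n+(\delta-\langle f,v_n\rangle-1/n)e_f$, so that $\langle f,p_n\rangle=\delta-1/n$. After discarding finitely many terms, the set $D_1=\overline{\operatorname{co}}(C_1\cup\{p_n\})$ satisfies $h(C_1,D_1)\le3\delta$.

The point $\delta e_f=\lim(p_n-v_n)$ lies in the closure of $D_1-C_2$. Suppose that $\delta e_f=x-y$ with $x\in D_1$ and $y\in C_2$. Then $\langle f,x\rangle\ge\delta=\sigma_{D_1}(f)$, and Lemma 4.2 gives
$$\langle g,x\rangle\le\limsup_n\langle g,p_n\rangle=-\infty,$$
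which is absurd. So $D_1-C_2$ is not closed.

ii) $\Longrightarrow$ i)

Suppose that i) fails, and assume that $0\in C_1$.

• *Construction of $C_2$.*

Consider the symmetric set
$$U=\{u:\mathrm d(u,C_1)\le1,\ \mathrm d(-u,C_1)\le1\}.$$
By Lemma 4.1 applied to $(C_1,-C_1)$, its barrier cone is $\mathcal B(C_1)-\mathcal B(C_1)\ne X^*$. So $U$ is unbounded, and we may choose unit vectors $w_n$ with $4^nw_n\in U$. Then
$$|\langle g,w_n\rangle|\le4^{-n}\big(\sigma_{C_1}(g)+|g|\big)\qquad\forall g\in\mathcal B(C_1). \tag{3.1}$$
Let $C_2$ be the closure of
$$A=\Big\{b+\sum_nn\,t_nw_n:\ b\in X,\ t\text{ finitely supported},\ |b|^2+\sum_nt_n^2\le1\Big\}.$$
This set is convex and symmetric, and it contains $\mathbb B_X$. Since $nw_n\in C_2\cap U$ for all $n$, condition (1.1) fails.

For $g\in\mathcal B(C_1)$, the sequence $Tg=(n\langle g,w_n\rangle)_n$ lies in $\ell_2$ by (3.1), and
$$\sigma_{C_2}(g)=\big(|g|^2+\|Tg\|_2^2\big)^{1/2}<\infty .$$
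Thus $\mathcal B(C_1)\subseteq\mathcal B(C_2)$. It follows that $C_2$ is line-free, and that $D_1-C_2$ is proper for every $D_1\in\mathcal H(C_1)$.

• *The difference $D_1-C_2$ is closed.*

We verify the hypothesis of Lemma 4.4. Let $f\in\mathcal B(C_1)$ be nonzero, and let $(y_j)$ be a minimizing sequence for $f$ on $C_2$. After changing it by a null sequence, we may assume that $y_j\in A$, with parameters $(b^j,t^j)$.

By reflexivity, a subsequence of these parameters converges weakly to some $(b,t)\in X\times\ell_2$ with $|b|^2+\|t\|_2^2\le1$. Along this subsequence,
$$\langle g,y_j\rangle\to\langle g,b\rangle+(Tg\,|\,t)\qquad\forall g\in\mathcal B(C_1), \tag{3.2}$$
where $(\cdot\,|\,\cdot)$ is the inner product of $\ell_2$. In particular,
$$-\sigma_{C_2}(f)=\langle f,b\rangle+(Tf\,|\,t)\ge-|f||b|+(Tf\,|\,t)\ge-\sigma_{C_2}(f).$$
The last step is the Cauchy–Schwarz inequality in $\mathbb R\oplus\ell_2$. Equality holds in it and $\sigma_{C_2}(f)>0$, so $t=-Tf/\sigma_{C_2}(f)$.

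Relation (3.1) now gives $\sum n|t_n|<\infty$. Hence the series $y=b+\sum n\,t_nw_n$ converges in $X$, and $y\in C_2$. By (3.2), $\langle g,y\rangle\le\limsup_j\langle g,y_j\rangle$ for every $g\in\mathcal B(C_1)$, as required. $\square$

The claim about the ellipsoids (1.3) follows in the same way. A nonzero $f\in\mathcal B(C_1)$ satisfies $\sum n^4f_n^2<\infty$, so it attains its infimum on $C_2$ at a multiple of $(n^2f_n)\in\ell_2$. Minimizing sequences converge to this point in the norm $(\sum x_n^2/n^2)^{1/2}$. All elements of $\mathcal B(C_1)$ are continuous for that norm, so Lemma 4.4 applies.

**Remark 3.1.** It can also happen that neither set alone suffices. Let $q$ be a continuous norm on $\ell_2$ which is not equivalent to the usual one, and put
$$P=\{(x,t)\in\ell_2\times\mathbb R:\ q(x)\le t\}.$$
The line-free cones $P$ and $-P$ violate (1.1), because they contain $(x,1)$ and $(x,-1)$ respectively whenever $q(x)\le1$. But $D+P=D$ for every $D\in\mathcal H(P)$. The difference therefore stays closed and proper when either cone is perturbed separately.

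## 4. Proof of the technical results

**Lemma 4.1.** *Let $C_1,C_2$ be closed convex sets, $a\in C_1$, $b\in C_2$ and $U=U(a,b)$. Then $\mathcal B(U)=\mathcal B(C_1)+\mathcal B(C_2)$. Moreover:*

i) *if (1.2) holds, then $U$ is bounded modulo $L$ and $\mathcal B(U)=L^\perp$;*

ii) *if (1.2) fails, then for each $M>0$ there are $\varphi\in\mathcal B(U)$ and $u\in U$ with $\langle\varphi,u\rangle<-M|\varphi|$.*

*Proof of Lemma 4.1:* We have $U=V_1\cap V_2$, where $V_i\in\mathcal H(C_i)$ and $\mathbb B_X\subseteq V_i$. By the Moreau–Rockafellar formula (see [10]), $\sigma_U$ is the infimal convolution of $\sigma_{V_1}$ and $\sigma_{V_2}$. This gives the formula for $\mathcal B(U)$, and hence $l(U)=L$.

Let $W_r$ denote the set in (1.2), and put $c=1+|a|+|b|$. Then $U\subseteq W_c$, while $W_r\subseteq(r+c)U$ by convexity of the distance functions. So (1.2) holds exactly when $U$ is bounded modulo $L$, and i) follows.

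Suppose that the conclusion of ii) fails for some $M$. Then $-\varphi\in\mathcal B(U)$ whenever $\varphi\in\mathcal B(U)$. So $\mathcal B(U)$ is a subspace, on which $\sigma_U\le M|\cdot|$. Its unit ball is therefore
$$\{\varphi\in X^*:|\varphi|\le1,\ \sigma_U(\varphi)\le M\},$$
which is weak\* closed. By the Krein–Šmulian theorem, $\mathcal B(U)$ is weak\* closed, and so it equals $L^\perp$. Consequently $\mathrm d(u,L)\le M$ for all $u\in U$, and (1.2) holds. $\square$

The next lemma plays the role of Lemmas 3.1, 3.2 and 3.4 of [1].

**Lemma 4.2.** *Let $C$ be a closed convex set, $f\in X^*$ and $m>\sigma_C(f)$. Let $(p_n)$ be a sequence with $\mathrm d(p_n,C)\le\varepsilon$, $\langle f,p_n\rangle<m$ and $\langle f,p_n\rangle\to m$. Then $D=\overline{\operatorname{co}}(C\cup\{p_n\})$ satisfies $h(C,D)\le\varepsilon$ and $\sigma_D(f)=m$. If $x_j\in D$ and $\langle f,x_j\rangle\to m$, then*
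$$\limsup_j\langle g,x_j\rangle\le\limsup_n\langle g,p_n\rangle\qquad\forall g\in\mathcal B(C). \tag{4.1}$$

*Proof of Lemma 4.2:* Only (4.1) needs proof. For every $\lambda>0$, its left-hand side is at most $\sigma_D(g+\lambda f)-\lambda m$. This in turn is at most
$$\max\Big\{\sigma_C(g)-\lambda\big(m-\sigma_C(f)\big),\ \sup_n\big[\langle g,p_n\rangle-\lambda(m-\langle f,p_n\rangle)\big]\Big\}.$$
Fix $N$ and let $\lambda\to\infty$. The first term and the terms with $n<N$ tend to $-\infty$. The others do not exceed $\sup_{n\ge N}\langle g,p_n\rangle$. Letting $N\to\infty$ gives (4.1). $\square$

**Lemma 4.3.** *Let $C_1,C_2$ be closed convex sets, $a\in C_1$, $b\in C_2$, $|f|=1$ and $0<\delta\le1$. Suppose that $\sigma_{C_1-C_2}(f)<\langle f,a-b\rangle+\delta$. Let $(u_n)\subseteq U(a,b)$ be a sequence along which $f$ converges, and put $z=a-b+8\delta e_f$.*

*Then there are closed convex sets $D_i$ with $h(C_i,D_i)\le9\delta$ such that $z$ is a boundary point of $\overline{D_1-D_2}$. Moreover, whenever $x_j\in D_1$, $y_j\in D_2$ and $x_j-y_j\to z$,*
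$$\limsup_j\langle g,x_j-a-4\delta e_f\rangle\le\delta\limsup_n\langle g,u_n\rangle\qquad\forall g\in\mathcal B(C_1)\cup\mathcal B(C_2). \tag{4.2}$$

*Proof of Lemma 4.3:* The hypothesis gives $\sigma_{C_1}(f)<\langle f,a\rangle+\delta$ and $\sigma_{C_2}(-f)<-\langle f,b\rangle+\delta$. Hence $|\langle f,u\rangle|\le2$ for all $u\in U(a,b)$.

Let $s=\lim\langle f,u_n\rangle$ and $\eta_n=\delta(|\langle f,u_n\rangle-s|+1/n)$, so that $0<\eta_n\le5\delta$ and $\eta_n\to0$. Define
$$p_n=a+\delta u_n+(4\delta-\eta_n)e_f,\qquad q_n=b+\delta u_n-(4\delta-\eta_n)e_f,$$
$$D_1=\overline{\operatorname{co}}(C_1\cup\{p_n\}),\qquad D_2=\overline{\operatorname{co}}(C_2\cup\{q_n\}).$$
The points $p_n$ and $q_n$ lie within $9\delta$ of $C_1$ and $C_2$ respectively. Lemma 4.2 applies to $(C_1,f,(p_n))$ and to $(C_2,-f,(q_n))$, with the respective levels
$$m_1=\langle f,a\rangle+\delta s+4\delta,\qquad m_2=-\langle f,b\rangle-\delta s+4\delta .$$
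Since $p_n-q_n\to z$ and $\langle f,z\rangle=m_1+m_2$, the point $z$ maximizes $f$ on $\overline{D_1-D_2}$. It is therefore a boundary point.

If $x_j-y_j\to z$, then $\langle f,x_j\rangle\to m_1$ and $\langle-f,y_j\rangle\to m_2$. For $g\in\mathcal B(C_1)$, relation (4.2) is (4.1) for $D_1$. For $g\in\mathcal B(C_2)$, it follows from (4.1) for $D_2$, because
$$(x_j-a-4\delta e_f)-(y_j-b+4\delta e_f)\to0. \qquad\square$$

**Lemma 4.4.** *Let $C_1,C_2$ be closed convex sets, $C_2$ having nonempty interior. Suppose that for every nonzero $f\in\mathcal B(C_1)$ bounded below on $C_2$, and every minimizing sequence $(y_j)$ for $f$ on $C_2$, there is $y\in C_2$ with*
$$\langle g,y\rangle\le\limsup_j\langle g,y_j\rangle\qquad\forall g\in\mathcal B(C_1).$$
*Then $D_1-C_2$ is closed for every $D_1\in\mathcal H(C_1)$.*

*Proof of Lemma 4.4:* Let $x_j-y_j\to z$ with $x_j\in D_1$ and $y_j\in C_2$, and suppose that $z\notin D_1-C_2$. This convex set has nonempty interior, so there is $f\ne0$ with $\sigma_{D_1-C_2}(f)\le\langle f,z\rangle$.

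Then $f\in\mathcal B(C_1)$, $f$ is bounded below on $C_2$, and $(y_j)$ is a minimizing sequence for $f$ on $C_2$. The corresponding point $y$ satisfies
$$\langle g,z+y\rangle\le\limsup_j\langle g,x_j\rangle\le\sigma_{D_1}(g)\qquad\forall g\in\mathcal B(C_1)=\mathcal B(D_1).$$
Hence $z+y\in D_1$, a contradiction. $\square$

## 5. Application: strict separation of perturbed sets

Two sets are *strictly separated* if they lie in the opposite open half-spaces of a closed hyperplane. This may happen even when their distance is zero, so a non-closed difference does not by itself prevent strict separation. Nevertheless, the two properties have the same range of validity under perturbations.

**Theorem 5.1.** *Let $C_1,C_2$ be closed convex subsets of a Banach space $X$ such that $C_1-C_2$ is not dense. The following statements are equivalent:*

i) *$X/L$ is reflexive and (1.2) holds;*

ii) *any two disjoint sets $D_1\in\mathcal H(C_1)$ and $D_2\in\mathcal H(C_2)$ are strictly separated.*

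*Proof of Theorem 5.1:* i) $\Longrightarrow$ ii)

By Theorem 2.2, $D_1-D_2$ is closed. It misses $0$, and the Hahn–Banach theorem applies.

ii) $\Longrightarrow$ i)

Suppose that i) fails. By Theorem 2.2 and a translation, there are a disjoint pair $(D_1,D_2)\in\mathcal H$ and points $x_n\in D_1$, $y_n\in D_2$ with $x_n-y_n\to0$.

By ii), there are $f$ of norm one and $m\in\mathbb R$ with $f<m$ on $D_1$ and $f>m$ on $D_2$. Necessarily $\langle f,x_n\rangle\to m$. The set
$$D_1^+=\{x:\ \mathrm d(x,D_1)\le1,\ \langle f,x\rangle\le m\}$$
belongs to $\mathcal H(C_1)$ and misses $D_2$. Applying ii) again, we find $g\ne0$ and $t\in\mathbb R$ with $g<t$ on $D_1^+$ and $g>t$ on $D_2$. As before, $\langle g,x_n\rangle\to t$.

If $|v|\le1$ and $\langle f,v\rangle\le0$, then $x_n+v\in D_1^+$ for all $n$, so $\langle g,v\rangle\le0$. Hence $g=\lambda f$ for some $\lambda>0$, and $t=\lambda m$. For large $n$, however, $D_1^+$ contains the point $x_n+(m-\langle f,x_n\rangle)e_f$, at which $g$ equals $t$. This contradiction completes the proof. $\square$
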